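# Minimax Regret of Bayesian Optimization with Unknown Equality Constraints: Reduced Dimension and the Price of Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract:** Exact penalty functions allow Bayesian optimization (BO) to handle black-box equality and inequality constraints. The known global regret bounds are governed by the number of variables $d$ and grow linearly with the penalty weight $\rho$. We show that both features are suboptimal under the constraint qualification that is normally used to make the penalty exact. Suppose the unknown functions lie in a Matérn reproducing kernel Hilbert space of smoothness $\nu>1$, with $1\le p<d$ equalities and any fixed number of inequalities. For every $\rho\ge1$, the minimax penalty-based regret after $T$ noisy evaluations is, up to logarithmic factors,

$$T^{1-a}+\rho^{\frac{a}{a+b}}\,T^{\frac{b}{a+b}}+\rho\sqrt T,\qquad a=\frac{\nu}{2\nu+q},\quad b=\frac{2\nu+3q}{4\nu+4q},\quad q=d-p.$$

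Each equality therefore removes one dimension, even though it has to be learned. We also determine the whole trade-off between objective regret and cumulative constraint violation. The optimal algorithm adds a feasibility restoration step to exact penalty BO and does not need the exact penalty threshold. Without noise, we show that the original exact penalty method is rate-optimal for fixed $\rho$, but that its violation can be polynomially larger than necessary.

*Keywords:* Bayesian optimization; Equality constraints; Exact penalty functions; Minimax regret.

## 1. INTRODUCTION

Many design problems require an expensive objective to be minimized while other expensive quantities are held at prescribed values. A product must meet a purity specification, an aircraft must be trimmed, or a simulated mass balance must close. When these quantities are black boxes, the feasible region is an unknown set of zero volume. An optimizer must locate this set and search it at the same time, and each experiment that misses it has a cost.

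Bayesian optimization (BO) chooses experiments with Gaussian process (GP) models (Srinivas et al., 2012). Its limits are well understood without constraints. For an objective of $d$ variables in a Matérn reproducing kernel Hilbert space (RKHS) of smoothness $\nu$, the optimal cumulative regret is $\sqrt{T\gamma_T}\approx T^{(\nu+d)/(2\nu+d)}$, where $\gamma_T$ is the maximum information gain (Valko et al., 2013; Scarlett et al., 2017; Ma and Scarlett, 2026).

The guarantees most relevant to us fall into two groups. The first concerns *global* search. Lu and Paulson (2022) introduced exact penalty BO (EPBO) and penalty-based regret, which charges $\rho$ per unit of violation. For GP samples on a finite domain, they bounded this regret by $(1+\rho)\sqrt{T\gamma_T}$, up to logarithms. They left open the selection of $\rho$, its effect on the convergence rate, and the details for continuous domains. In the RKHS setting, Xu et al. (2023) and Guo et al. (2022) bounded regret and violation by order $\gamma_T\sqrt T$. Related results cover long-term constraints (Zhou and Ji, 2022), composite models (Lu and Paulson, 2023), and constrained expected improvement (Wang et al., 2025). All of these bounds use the ambient dimension $d$.

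The second group avoids global search under unknown constraints. It either seeks only a stationary point (Jing et al., 2026) or assumes that feedback controllers enforce the constraints (Krishnamoorthy, 2024).

In this paper, we determine the minimax penalty-based regret in the RKHS setting as a function of both $T$ and $\rho$. We first show that $p$ unknown equalities lower the dimension in the exponent to $q=d-p$. The resulting regret is polynomially smaller than $\sqrt{T\gamma_T}$. We then show that optimality and feasibility conflict. After $n$ search steps, the remaining objective error follows the *uniform* estimation rate in $q$ variables. The violation paid during those steps follows the faster *root-mean-square* rate. Varying $n$ traces a trade-off curve, which no algorithm can improve by more than logarithmic factors. Lastly, we analyze the original EPBO rule without noise.

Several ingredients come from earlier work:

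- Our confidence bounds combine the sorting of samples by uncertainty (Valko et al., 2013) with local GP models (Janz et al., 2020).
- Counting near-optimal cells and localizing information gain are established techniques (Bubeck et al., 2011; Shekhar and Javidi, 2022; Iwazaki, 2025a).
- Restoration steps and their stability come from nonlinear programming (Robinson, 1976; Martínez and Pilotta, 2000). Our constraint predictor uses the projection of the online Newton method (Hazan et al., 2007).
- The lower bound places the hidden bumps of Bull (2011) and Scarlett et al. (2017) inside an Assouad-type family of constraints (Tsybakov, 2009).

To our knowledge, the $d-p$ rate for unknown equalities and the trade-off curve are new.

*Notation:* We write $y^+=\max\{y,0\}$ and $L=\log T$. The $i$th coordinate of $\boldsymbol x$ is $x^{(i)}$, and $\|\cdot\|$ is the Euclidean norm. Positive constants $C$ may change between occurrences. They depend only on the kernel and on the quantities $d,p,m,B,\kappa$ defined below, and in lower bounds also on the noise level $\sigma$. We write $X\lesssim Y$ for $X\le CL^CY$, and $X\approx Y$ if this holds in both directions. Throughout, $T$ exceeds a sufficiently large constant.

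## 2. PROBLEM FORMULATION

We consider

$$f^\star=\min_{\boldsymbol x\in\Omega}\{f(\boldsymbol x)\ \text{ s.t. }\ \boldsymbol h(\boldsymbol x)=\boldsymbol 0,\ \boldsymbol g(\boldsymbol x)\le\boldsymbol 0\},\tag{1}$$

with $p$ equalities and $m\ge0$ inequalities. Let $\mathcal F$ be the collection of the $1+p+m$ unknown scalar functions. Put $\boldsymbol c=(\boldsymbol h,\boldsymbol g)$ and $\mathcal K=\{0\}^p\times(-\infty,0]^m$. Let $D(\boldsymbol y)$ be the $\ell_1$ distance from $\boldsymbol y$ to $\mathcal K$, so that $D(\boldsymbol c)=\|\boldsymbol h\|_1+\|\boldsymbol g^+\|_1$. The set of $r$-approximate solutions is

$$S(r)=\{\boldsymbol x\in\Omega:\ f(\boldsymbol x)\le f^\star+r,\ D(\boldsymbol c(\boldsymbol x))\le r\}.$$

**Assumption 1.** We have $\Omega=[0,1]^d$ and $1\le p<d$, and (1) is feasible. A query $\boldsymbol x_t$ returns $y_{v,t}=v(\boldsymbol x_t)+\xi_{v,t}$ for each $v\in\mathcal F$. The noises are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma\in[0,1]$.

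**Assumption 2.** Each $v\in\mathcal F$ satisfies $\|v\|_{\mathcal H}\le B$. Here $\mathcal H$ is the RKHS on $\Omega$ of a Matérn kernel $k$ with smoothness $\nu>1$ and $k(\boldsymbol x,\boldsymbol x)=1$.

**Assumption 3.** For every $\boldsymbol x\in S(1/\kappa)$ and every $\boldsymbol y$ with $\|\boldsymbol y\|_1\le1/\kappa$, some $\boldsymbol x'\in\Omega$ satisfies

$$\boldsymbol c(\boldsymbol x)+\nabla\boldsymbol c(\boldsymbol x)(\boldsymbol x'-\boldsymbol x)+\boldsymbol y\in\mathcal K .$$

Assumption 2 is the usual worst-case counterpart of the GP prior used by Lu and Paulson (2022). Assumption 3 only attaches a constant to their constraint qualification, as the next result shows.

**Proposition 1.** Let Assumptions 1 and 2 hold. Suppose that the Mangasarian–Fromovitz constraint qualification holds at every global solution, with the bounds defining $\Omega$ counted as inequalities. Then Assumption 3 holds for all large $\kappa$.

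**Proof:** Consider the closed convex set $Z(\boldsymbol x)=\mathcal K-\boldsymbol c(\boldsymbol x)-\nabla\boldsymbol c(\boldsymbol x)(\Omega-\boldsymbol x)$. At a solution $\boldsymbol x^\star$, the qualification gives an interior point of $\Omega$ that satisfies the linearized equalities and strictly satisfies the linearized inequalities. Since $\nabla\boldsymbol h(\boldsymbol x^\star)$ has rank $p$, the set $Z(\boldsymbol x^\star)$ contains a ball around zero.

The map $Z$ is continuous in Hausdorff distance. Comparing support functions shows that $Z(\boldsymbol x)$ contains the ball of half that radius for all $\boldsymbol x$ near $\boldsymbol x^\star$. Finitely many such neighborhoods cover the compact solution set, and their union contains $S(r)$ for small $r$. ■

Let $\mathcal P$ be the class of problems satisfying Assumptions 1–3. The objective regret, the violation, and the penalty-based regret are

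$$G_T=\sum_{t=1}^T(f(\boldsymbol x_t)-f^\star)^+,\qquad V_T=\sum_{t=1}^TD(\boldsymbol c(\boldsymbol x_t)),\qquad R_T(\rho)=\sum_{t=1}^T(f(\boldsymbol x_t)-f^\star)+\rho V_T .$$

Violations of opposite sign do not cancel in $V_T$. Our goal is to find

$$R_T^\star(\rho)=\inf_{\text{algorithms}}\ \sup_{\mathcal P}\ \mathbb E\{R_T(\rho)\},$$

where algorithms may be randomized. Lemma 2 in Appendix A provides a threshold $\bar\rho\le C$ such that every problem in $\mathcal P$ has the exact penalty property

$$f(\boldsymbol x)+\bar\rho\,D(\boldsymbol c(\boldsymbol x))\ge f^\star,\qquad\forall\boldsymbol x\in\Omega.\tag{2}$$

Our rates are expressed through

$$q=d-p,\qquad a=\frac{\nu}{2\nu+q},\qquad b=\frac{2\nu+3q}{4\nu+4q},$$

$$\varepsilon(n)=n^{-\nu/q}+(\sigma^2/n)^{a},\qquad \eta(n)=n^{-1/2-\nu/q}+(\sigma^2/n)^{1-b}.\tag{3}$$

Note that $a<1/2<b$, that $a+b<1$, and that $4(1-a)(1-b)=1$.

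## 3. PROPOSED RESTORED EXACT PENALTY BAYESIAN OPTIMIZATION (R-EPBO) ALGORITHM

### 3.1 Gaussian process regression on multiple scales

For a data set with Gram matrix $\boldsymbol K$, kernel vector $\boldsymbol k(\boldsymbol x)$, and regularizer $\lambda$, the GP mean and variance are

$$\mu_v(\boldsymbol x)=\boldsymbol k(\boldsymbol x)^\top(\boldsymbol K+\lambda\boldsymbol I)^{-1}\boldsymbol y_v,\qquad s^2(\boldsymbol x)=1-\boldsymbol k(\boldsymbol x)^\top(\boldsymbol K+\lambda\boldsymbol I)^{-1}\boldsymbol k(\boldsymbol x).$$

We use the following bound (Abbasi-Yadkori, 2012, Chapter 3). Fix $\lambda>0$ and $\|v\|_{\mathcal H}\le B$, and let each input be chosen before its noise is drawn. With probability at least $1-\alpha$, at all times and all $\boldsymbol x$,

$$|v(\boldsymbol x)-\mu_v(\boldsymbol x)|\le\Big(B+\frac{\sigma}{\sqrt\lambda}\sqrt{\log\det(\boldsymbol I+\boldsymbol K/\lambda)+2\log(1/\alpha)}\Big)s(\boldsymbol x).\tag{4}$$

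Let $\mathcal Q$ contain all closed dyadic subcubes of $\Omega$ with side $2^{-j}$, where $0\le j\le J=\lceil\log_2T\rceil$. Each cube $Q$, of side $\delta_Q$, has its own data set, which is initially empty. It also has its own GP $(\mu_{v,Q},s_Q)$ with regularizer $\lambda_Q=\sigma^2+\delta_Q^{2\nu}$.

The observation at $\boldsymbol x_t$ is added to the data of $Q$ exactly when $\boldsymbol x_t\in Q$ and, before the addition, $s_Q(\boldsymbol x_t)>\delta_Q^\nu$. Define

$$\beta_Q^{1/2}=B+\sqrt{\log\det(\boldsymbol I+\boldsymbol K_Q/\lambda_Q)+2\log(|\mathcal F||\mathcal Q|T)} .$$

Starting from $\mathcal C_{v,0}=\{\phi:\|\phi\|_{\mathcal H}\le B\}$, we form the nested closed convex sets

$$\mathcal C_{v,t}=\{\phi\in\mathcal C_{v,t-1}:\ |\phi-\mu_{v,Q}|\le\beta_Q^{1/2}s_Q\text{ on }Q,\ \forall Q\in\mathcal Q\},$$

using the local models after query $t$. Let $E_t$ be the event that $v\in\mathcal C_{v,t}$ for all $v\in\mathcal F$. By (4), all $E_t$ hold together with probability at least $1-1/T$. The confidence bounds and their width are

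$$l_{v,t}(\boldsymbol x)=\inf_{\phi\in\mathcal C_{v,t}}\phi(\boldsymbol x),\qquad u_{v,t}(\boldsymbol x)=\sup_{\phi\in\mathcal C_{v,t}}\phi(\boldsymbol x),\qquad W_t=\max_{v\in\mathcal F}(u_{v,t}-l_{v,t}).$$

### 3.2 The R-EPBO algorithm

We retain the EPBO acquisition function

$$\alpha_t=l_{f,t}+\rho_0\Big[\sum_{i=1}^p\max\{l_{h_i,t},-u_{h_i,t},0\}+\sum_{j=1}^ml_{g_j,t}^+\Big].\tag{5}$$

Its internal weight $\rho_0$ need not equal the price $\rho$ in the regret.

The minimizer of (5) can be infeasible by as much as the confidence width. We therefore move it onto a predicted feasible set before evaluating it. For a model $\hat{\boldsymbol c}$, let $\Pi(\boldsymbol z;\hat{\boldsymbol c})$ be a point of $\{\boldsymbol x\in\Omega:\hat{\boldsymbol c}(\boldsymbol x)\in\mathcal K\}$ nearest to $\boldsymbol z$. If this set is empty, put $\Pi(\boldsymbol z;\hat{\boldsymbol c})=\boldsymbol z$.

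---

**Algorithm 1** The R-EPBO algorithm

**Input:** $k$, $B$, $\sigma$, $T$; internal weight $\rho_0$; search budget $n\in\{1,\dots,T\}$.

**Phase I (pilot).** While $\max_\Omega W_{t-1}>1/L$, query a maximizer of $W_{t-1}$. Then choose each component $\hat v$ of the constraint model $\hat{\boldsymbol c}$ arbitrarily from its confidence set. Set $\lambda=n\,\eta(n)^2$, and let $A=\lambda I$, an operator on $\mathcal H$.

**Phase II (search).** Repeat $n$ times:

1. Compute $\boldsymbol z_t\in\operatorname{argmin}_\Omega\alpha_{t-1}$ and query $\boldsymbol x_t=\Pi(\boldsymbol z_t;\hat{\boldsymbol c})$.
2. With $k_t=k(\boldsymbol x_t,\cdot)$, set $A\leftarrow A+k_t\otimes k_t$.
3. For each constraint, form $\tilde v=\hat v+(y_{v,t}-\hat v(\boldsymbol x_t))A^{-1}k_t$. Replace $\hat v$ by the projection of $\tilde v$ onto $\mathcal C_{v,t}$ in the norm $\|\phi\|_A^2=\langle\phi,A\phi\rangle_{\mathcal H}$.

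Recommend the Phase II query $\boldsymbol x^r$ with the smallest width $w_t=W_{t-1}(\boldsymbol x_t)$.

**Phase III (hold).** Freeze $\hat{\boldsymbol c}$. Set $\bar{\boldsymbol x}_0=\boldsymbol x^r$ and $N_0=\lceil L^2(1+\sigma^2/\varepsilon(n)^2)\rceil$. For $i=0,1,\dots$, query $\bar{\boldsymbol x}_i$ a total of $N_i=2^iN_0$ times. With $\bar{\boldsymbol y}_i$ the average observed constraint vector, set

$$\bar{\boldsymbol x}_{i+1}=\Pi\big(\bar{\boldsymbol x}_i;\ \hat{\boldsymbol c}-\hat{\boldsymbol c}(\bar{\boldsymbol x}_i)+\bar{\boldsymbol y}_i\big).$$

---

Querying stops after $T$ evaluations. Ties are broken by a fixed measurable rule. If a confidence set becomes empty, the last query is repeated until the end.

**Remark 1.** Our analysis permits any $\rho_0\ge\bar\rho+1$, with bounds that do not depend on this choice. In particular, one may take $\rho_0=T$. The algorithm then needs neither $\bar\rho$ nor $\kappa$, and it does not need a feasible starting point.

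## 4. ESTABLISHING THE MINIMAX PENALTY-BASED REGRET

### 4.1 Upper bounds on regret and violation

A cube of side $\delta$ can be modeled to accuracy $\delta^\nu$ with a bounded number of features. At this accuracy, the exact penalty confines queries to a layer of thickness about $\delta^\nu$ around the equality constraints. Since $\nu>1$, the layer is thinner than the cubes, and it meets only about $\delta^{-q}$ of them. In addition, restoration bounds the violation by a prediction error, which is smaller on average than the confidence width. These observations lead to the first theorem.

**Theorem 1.** Let Assumptions 1–3 hold and let $\rho_0\ge\bar\rho+1$. For every $\sigma\in[0,1]$ and every search budget $n$, R-EPBO satisfies

$$\mathbb E\{G_T\}\lesssim1+T\varepsilon(n),\qquad \mathbb E\{V_T\}\lesssim1+n\,\eta(n)+\sigma\sqrt T.\tag{6}$$

Moreover, with probability at least $1-1/T$, we have $\boldsymbol x^r\in S(r)$ for some $r\lesssim\varepsilon(n)$.

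**Proof:** See Appendix A. ■

### 4.2 Lower bounds for arbitrary algorithms

Let $\mathcal P_0\subset\mathcal P$ contain the problems with $f\ge f^\star$ on all of $\Omega$. On this subclass, infeasibility never improves the objective, so $R_T(\rho)=G_T+\rho V_T$.

**Theorem 2.** There is a constant $\kappa_0$, depending only on $k$, $d$ and $B$, such that the following holds for $\kappa\ge\kappa_0$. For any algorithm, let $\bar G$ and $\bar V$ be the suprema of $\mathbb E\{G_T\}$ and $\mathbb E\{V_T\}$ over $\mathcal P_0$.

(i) For fixed $\sigma>0$,

$$\bar G\ge T^{1-a}/C,\qquad \bar V\ge\big[\sqrt T+(T/\bar G)^{b/a}\big]/C.\tag{7}$$

(ii) For $\sigma=0$, we have $\bar G\ge T^{1-\nu/q}/C$ and $\bar V\ge1/C$.

(iii) In both cases, any recommendation $\boldsymbol x^r$ made after $T$ queries has $\sup_{\mathcal P_0}\mathbb E\{f(\boldsymbol x^r)-f^\star\}\ge\varepsilon(T)/C$.

**Proof:** See Appendix B. ■

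For fixed $\sigma>0$, the bounds in (6) are $Tn^{-a}$ and $n^b+\sqrt T$. Varying $n$ therefore shows that (7) describes all achievable pairs of worst-case regret and violation, up to logarithmic factors. With $n=T$, the recommended point also converges at the optimal rate.

### 4.3 The effect of the penalty weight

Combining the two bounds gives our main result.

**Theorem 3.** Let $\kappa\ge\kappa_0$. For fixed $\sigma\in(0,1]$, uniformly over $\rho\ge1$,

$$R_T^\star(\rho)\ \approx\ \begin{cases}T^{1-a}, & 1\le\rho\le T^{1-a-b},\\[2pt] \rho^{\frac a{a+b}}\,T^{\frac b{a+b}}, & T^{1-a-b}\le\rho\le T^{\frac{b-a}{2b}},\\[2pt] \rho\sqrt T, & \rho\ge T^{\frac{b-a}{2b}}.\end{cases}\tag{8}$$

For $\sigma=0$, we have $R_T^\star(\rho)\approx\rho+T^{1-\nu/q}$. This holds for all $\rho\ge1$ if $2\nu\ge q$, and for $1\le\rho\le\sqrt T$ otherwise. R-EPBO attains all of these rates.

**Proof:** In each range of (8), the displayed expression is the largest of the three. For $\sigma>0$, Theorem 1 gives

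$$\mathbb E\{R_T(\rho)\}\lesssim Tn^{-a}+\rho n^b+\rho\sqrt T .$$

Choose $n=\lceil\min\{T,(T/\rho)^{1/(a+b)}\}\rceil$. The first two terms are then at most a constant times $T^{1-a}$ if $\rho\le T^{1-a-b}$, at most a constant times the middle expression if $T^{1-a-b}\le\rho\le T$, and at most $\rho$ each if $\rho>T$.

Conversely, the worst-case penalty-based regret of any algorithm is at least $\max\{\bar G,\rho\bar V\}$. By (7), this is at least $T^{1-a}/C$ and at least $\rho\sqrt T/C$. It is also at least

$$\frac1C\min_{G>0}\max\{G,\rho(T/G)^{b/a}\}=\frac1C\,\rho^{\frac a{a+b}}T^{\frac b{a+b}}.$$

For $\sigma=0$, take $n=T$ in Theorem 1 to get $\mathbb E\{R_T(\rho)\}\lesssim T^{1-\nu/q}+\rho+\rho T^{1/2-\nu/q}$. Under the stated conditions, the last term is bounded by one of the other two. Theorem 2(ii) gives the matching lower bound. ■

Thus the price of violation can grow polynomially with $T$ before it affects the optimal rate. Beyond that point, it is best to stop searching early. No single algorithm is optimal for all prices, because objective regret $\approx T^{1-a}$ forces violation $\gtrsim T^b$, and $b>1/2$.

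**Remark 2.** Exactness of the penalty alone does not lower the dimension. Take $f=0$ and $h_1=\bar\varepsilon(1-\chi)$, where $\chi$ is an unknown unit-height bump on a $d$-dimensional grid, and let the other constraints vanish. Every positive weight is exact, but Assumption 3 fails. Here $V_T$ is the regret of an unconstrained hidden-bump problem. For $\sigma>0$, the argument of Scarlett et al. (2017), which is Step 1 of Appendix B.2 with $d$ in place of $q$, gives penalty-based regret at least $\rho T^{(\nu+d)/(2\nu+d)}/C$.

## 5. ANALYTICAL EXAMPLES

### 5.1 Exponents for the Matérn-5/2 kernel

The table lists exponents of $T$ for noisy observations and $n=T$.

| $(d,p)$ | Ambient rate $\sqrt{T\gamma_T}$ | Optimal objective regret | Least violation at that regret |
|---|---|---|---|
| $(2,1)$ | $9/14$ | $7/12$ | $4/7$ |
| $(6,3)$ | $17/22$ | $11/16$ | $7/11$ |
| $(10,8)$ | $5/6$ | $9/14$ | $11/18$ |

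### 5.2 Comparison with the original EPBO rule

Let $\sigma=0$. After a fixed finite initial design, the original rule queries the minimizer of (5) directly. It uses one interpolating GP per function, with bounds $\mu_v\pm Bs$. These bounds are always valid, because

$$s(\boldsymbol x)=\sup\{\phi(\boldsymbol x):\ \|\phi\|_{\mathcal H}\le1,\ \phi=0\text{ at the data}\}.\tag{9}$$

Iwazaki (2025b) proved near-optimality of the unconstrained rule. With equalities, we obtain the following.

**Proposition 2.** (i) On $\mathcal P$, noise-free EPBO with any $\rho_0\ge\bar\rho+1$ satisfies $G_T+V_T\lesssim1+T^{1-\nu/q}$. One of its queries lies in $S(r)$ with $r\lesssim T^{-\nu/q}$.

(ii) Let $p=1$, $m=0$ and $f=h=A_0(x^{(d)}-\frac12)$, where $A_0>0$ and $\|h\|_{\mathcal H}\le B/2$. If the initial design is a sufficiently fine fixed grid, then EPBO has $V_T\ge T^{1-\nu/q}/C$ for every $\rho_0\ge2$.

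**Proof:** (i) The proof of Lemma 4(b) gives $\boldsymbol x_t\in S(Cw_t)$, where now $w_t=2Bs(\boldsymbol x_t)$. Lemma 1 with $\lambda=0$ gives (A.2). These are the only properties of the algorithm used in the first claim of Lemma 5. Hence the $i$th largest width is $\lesssim i^{-\nu/q}$, which proves both statements.

(ii) The two functions share the same bounds $l$ and $u$. By (9) and facts (F1)–(F2) of Appendix A, a fine grid makes the sup norms and Lipschitz constants of $l-h$ and $u-h$ at most $A_0/4$ at all later times. On each line parallel to the last axis, $l$ and $u$ therefore have slopes in $[3A_0/4,5A_0/4]$, and $u$ has a unique zero.

Before this zero, the acquisition equals $l-\rho_0u$ and decreases. After it, the acquisition equals $l+\rho_0l^+$ and increases. At the zero, it equals $-2Bs$. Consequently, $\boldsymbol x_t$ maximizes $s$ on the surface $\{u=0\}$.

This surface projects onto $[0,1]^q$, so it contains a point at distance at least $t^{-1/q}/C$ from all earlier queries. Using a bump centered there in (9), fact (F3) gives $s(\boldsymbol x_t)\ge t^{-\nu/q}/C$. Finally, $u(\boldsymbol x_t)=0$ and $|h-\mu_h|\le Bs/2$ imply $|h(\boldsymbol x_t)|\ge Bs(\boldsymbol x_t)/2$. Summing over $t$ proves the claim. ■

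By Theorem 3, noise-free EPBO is therefore rate-optimal for a fixed price $\rho$. However, raising its internal weight does not improve the order of its violation. For $\nu=5/2$ and $d=5$, the example gives violation at least $T^{3/8}/C$ for every $\rho_0\ge2$. R-EPBO has polylogarithmic violation on the same problem.

## 6. CONCLUSIONS AND FUTURE WORK

We have determined, up to logarithmic factors, the minimax penalty-based regret of noisy Matérn BO with unknown equality and inequality constraints. Under a constraint qualification at the global solutions, the relevant dimension is $d-p$. The price of violation determines how long one should search, and the resulting trade-off cannot be improved.

Three limitations remain. First, the noise-free rate is unresolved when both $2\nu<q$ and $\rho>\sqrt T$. Second, our results are worst-case statements for a known kernel with $\nu>1$, and we have not optimized the logarithmic factors, whose powers depend on $d$ and $\nu$. Third, we count evaluations only. R-EPBO assumes exact solutions of its subproblems, and an efficient implementation remains to be developed and tested.

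## Appendix A. PROOF OF THEOREM 1

### A.1 Preliminary lemmas

The spectral density of $k$ is within constant factors of $(1+\|\boldsymbol\omega\|^2)^{-\nu-d/2}$. Hence $\mathcal H$ is the Sobolev space of order $\nu+d/2$, with an equivalent norm. Fix $0<\theta<\min\{1,\nu-1\}$. We use three standard consequences.

- **(F1)** $\|v\|_\infty\le\|v\|_{\mathcal H}$ and $\|v\|_{C^{1,\theta}}\le C\|v\|_{\mathcal H}$.
- **(F2)** $\|v\|_{C^1}\le C\|v\|_\infty^{\theta/(1+\theta)}\|v\|_{\mathcal H}^{1/(1+\theta)}$. This follows from (F1) by finite differences.
- **(F3)** Fix a smooth, compactly supported $\psi$. For $\delta\le1$, a signed sum of $N$ translates of $\psi(\cdot/\delta)$ with disjoint supports has squared $\mathcal H$-norm at most $CN\delta^{-2\nu}$. Indeed, its squared Sobolev norm of integer order $j$ is at most $CN\delta^{d-2j}$, and one interpolates between consecutive integers.

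**Lemma 1.** Let $\lambda\ge0$, and let $\boldsymbol x_1,\dots,\boldsymbol x_M$ lie in a cube of side $\delta\le1$. Suppose that the GP standard deviation at each point, given the preceding points and with regularizer $\lambda$, exceeds $\delta^\nu$. Then

$$M\le C\log(2/\delta)\,(1+\lambda\delta^{-2\nu}).$$

If $\lambda\ge\delta^{2\nu}$, then also $\log\det(\boldsymbol I+\boldsymbol K/\lambda)\le C\log(2/\delta)$.

**Proof:** Increasing $\lambda$ increases the standard deviations, so we may assume $\lambda\ge\delta^{2\nu}$.

Represent $k$ by the features $e^{\mathrm i\boldsymbol\omega\cdot\boldsymbol x}$ in $L^2$ of the spectral measure. On a cube of side $r\le1$, approximate each feature by zero for $\|\boldsymbol\omega\|>1/r$. For the other frequencies, use its Taylor polynomial in $\boldsymbol x$ of degree $\lfloor\nu\rfloor$ about the center. The squared error is at most

$$C\int\min\{1,r\|\boldsymbol\omega\|\}^{2\lfloor\nu\rfloor+2}(1+\|\boldsymbol\omega\|^2)^{-\nu-d/2}\,d\boldsymbol\omega\le C_0r^{2\nu}.$$

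The approximants lie in a space of dimension at most $d_0=\binom{\lfloor\nu\rfloor+d}{d}$. Orthogonal projection onto this space splits the Gram matrix $\boldsymbol K'$ of any $M'$ points of the cube into two positive semidefinite parts. One has rank at most $d_0$ and trace at most $M'$. The other has trace at most $C_0M'r^{2\nu}$. Therefore

$$\log\det(\boldsymbol I+\boldsymbol K'/\lambda)\le d_0\log(1+M'/\lambda)+C_0M'r^{2\nu}/\lambda.\tag{A.1}$$

Divide the given cube into a bounded number of subcubes whose side $r$ satisfies $C_0r^{2\nu}\le\delta^{2\nu}/4$. Suppose one of them contains $M'$ of the points, and put $X=M'\delta^{2\nu}/\lambda$. Removing data increases standard deviations. The chain rule for determinants therefore bounds the left side of (A.1) from below by $M'\log(1+\delta^{2\nu}/\lambda)\ge X/2$.

It follows that $X/4\le d_0\log(1+X\delta^{-2\nu})$, so $X\le C\log(2/\delta)$. Summing over the subcubes bounds $M$. The last claim follows from (A.1) with $r=\delta$. ■

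Lemma 1 applies to the data set of every $Q\in\mathcal Q$. Hence there is a deterministic $\Lambda\le C\sqrt L$ such that $2\beta_Q^{1/2}\le\Lambda$ always. In particular, $W_t\le\Lambda$. A query in $Q$ whose width exceeds $\Lambda\delta_Q^\nu$ is added to the data of $Q$, so

$$\#\{t:\ \boldsymbol x_t\in Q,\ W_{t-1}(\boldsymbol x_t)>\Lambda\delta_Q^\nu\}\le CL\,(1+\sigma^2\delta_Q^{-2\nu}).\tag{A.2}$$

The next lemma is a uniform version of the stability theorem of Robinson (1976).

**Lemma 2.** There are constants $r_0,\tau_0,\kappa_1>0$ with the following property. If $\|\hat{\boldsymbol c}-\boldsymbol c\|_{C^1}\le\tau_0$ and $\boldsymbol z\in S(r_0)$, then $\boldsymbol x=\Pi(\boldsymbol z;\hat{\boldsymbol c})$ satisfies

$$\hat{\boldsymbol c}(\boldsymbol x)\in\mathcal K,\qquad\|\boldsymbol x-\boldsymbol z\|\le\kappa_1D(\hat{\boldsymbol c}(\boldsymbol z)).$$

Furthermore, (2) holds with $\bar\rho\le C$.

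**Proof:** It suffices to find one point with the two displayed properties. Put $\kappa_1=4\kappa\sqrt d$, and let $\boldsymbol x$ minimize $\|\boldsymbol x-\boldsymbol z\|+\kappa_1D(\hat{\boldsymbol c}(\boldsymbol x))$ over $\Omega$. Comparison with $\boldsymbol z$ gives the distance bound. By (F1), we then have $\boldsymbol x\in S(1/\kappa)$ if $r_0$ and $\tau_0$ are small.

Suppose that $\Delta=D(\hat{\boldsymbol c}(\boldsymbol x))>0$. Write $\hat{\boldsymbol c}(\boldsymbol x)=\boldsymbol y_0+\Delta\boldsymbol e$, with $\boldsymbol y_0\in\mathcal K$ and $\|\boldsymbol e\|_1=1$. Assumption 3 with $\boldsymbol y=\boldsymbol e/\kappa$ gives $\boldsymbol x'\in\Omega$ and $\boldsymbol y_1\in\mathcal K$ such that

$$\hat{\boldsymbol c}(\boldsymbol x)+\nabla\hat{\boldsymbol c}(\boldsymbol x)(\boldsymbol x'-\boldsymbol x)=\boldsymbol y_1-\boldsymbol e/\kappa+\boldsymbol e',\qquad\|\boldsymbol e'\|_1\le C\tau_0\le\frac1{2\kappa}.$$

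For small $s>0$,

$$\hat{\boldsymbol c}(\boldsymbol x+s(\boldsymbol x'-\boldsymbol x))=(1-s)\boldsymbol y_0+s\boldsymbol y_1+\big((1-s)\Delta-s/\kappa\big)\boldsymbol e+s\boldsymbol e'+o(s).$$

The distance of this vector from $\mathcal K$ is at most $\Delta-s/(2\kappa)+o(s)$. The minimized function thus changes by at most $s\sqrt d-2s\sqrt d+o(s)<0$, a contradiction. Hence $\Delta=0$.

Taking $\hat{\boldsymbol c}=\boldsymbol c$ and using (F1) gives $f(\boldsymbol z)\ge f^\star-CD(\boldsymbol c(\boldsymbol z))$ on $S(r_0)$. Outside $S(r_0)$, either $f>f^\star$ or $D(\boldsymbol c)>r_0$. In the second case, $f\ge f^\star-(2B/r_0)D(\boldsymbol c)$. This proves (2). ■

**Lemma 3.** For all $r>0$, the set $S(r)$ meets at most $C(1+r/\delta)^p\delta^{-q}$ dyadic cubes of side $\delta\le1$.

**Proof:** If $r>1/\kappa$, the total number $\delta^{-d}$ of cubes already satisfies the bound. Let $r\le1/\kappa$.

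For a unit vector $\boldsymbol e\in\mathbb R^p$, apply Assumption 3 to $\boldsymbol y=\pm(\boldsymbol e,\boldsymbol 0)/(\kappa\sqrt p)$ and subtract the two equations. This shows that the smallest singular value of $\nabla\boldsymbol h$ on $S(r)$ is at least $\gamma=2/(\kappa\sqrt{pd})$.

By (F1), we can divide $\Omega$ into a bounded number of convex pieces on which $\nabla\boldsymbol h$ varies by at most $\gamma/2$. Consider a piece that contains a point $\boldsymbol x_0\in S(r)$. Let $P$ be the orthogonal projection onto the $q$-dimensional null space of $\nabla\boldsymbol h(\boldsymbol x_0)$. For $\boldsymbol x,\boldsymbol x'\in S(r)$ in this piece,

$$\gamma\|(I-P)(\boldsymbol x-\boldsymbol x')\|\le\|\nabla\boldsymbol h(\boldsymbol x_0)(\boldsymbol x-\boldsymbol x')\|\le2r+\tfrac\gamma2\|\boldsymbol x-\boldsymbol x'\|.$$

Hence $\|(I-P)(\boldsymbol x-\boldsymbol x')\|\le4r/\gamma+\|P(\boldsymbol x-\boldsymbol x')\|$.

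Cover $P\Omega$ by $C\delta^{-q}$ sets of diameter $\delta$. Within the piece, the part of $S(r)$ above one such set lies in the product of a $q$-ball of radius $\delta$ and a $p$-ball of radius $\delta+4r/\gamma$. By comparing volumes, this product meets at most $C(1+r/\delta)^p$ cubes. ■

**Lemma 4.** Let $\tau=CL^{-\theta/(1+\theta)}$, with $C$ large enough.

(a) While the confidence sets are nonempty, Phase I uses $\lesssim1$ queries. After Phase I, any two members of a confidence set are within $\tau$ in $C^1$, and $W_t$ is $\tau$-Lipschitz.

(b) On $E_{t-1}$, we have $\boldsymbol z_t\in S(CW_{t-1}(\boldsymbol z_t))$.

(c) On $E_{t-1}$, each Phase II query satisfies $\hat{\boldsymbol c}(\boldsymbol x_t)\in\mathcal K$ and $\boldsymbol x_t\in S(Cw_t)$.

**Proof:** (a) Take the largest dyadic $\delta$ with $\Lambda\delta^\nu\le1/L$. Then $1/\delta\lesssim1$, and summing (A.2) over the cubes of side $\delta$ bounds the length of the phase. The $C^1$ bound follows from (F2). The function $W_t$ is a supremum of differences of members of a confidence set, so it is $\tau$-Lipschitz.

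(b) Put $w=W_{t-1}(\boldsymbol z_t)$. At a global solution, the penalty in (5) vanishes, so $\alpha_{t-1}(\boldsymbol z_t)\le f^\star$. This gives $f(\boldsymbol z_t)\le f^\star+w$. Together with (2), it also gives

$$f(\boldsymbol z_t)-w+\rho_0\big[D(\boldsymbol c(\boldsymbol z_t))-(p+m)w\big]\le f^\star\le f(\boldsymbol z_t)+\bar\rho D(\boldsymbol c(\boldsymbol z_t)).$$

Therefore

$$D(\boldsymbol c(\boldsymbol z_t))\le\frac{1+\rho_0(p+m)}{\rho_0-\bar\rho}\,w\le\big[1+(\bar\rho+1)(p+m)\big]w .$$

(c) We have $w\le1/L$, so for large $T$ parts (a) and (b) allow us to apply Lemma 2. The components of both $\hat{\boldsymbol c}$ and $\boldsymbol c$ lie in the confidence sets, so $D(\hat{\boldsymbol c}(\boldsymbol z_t))\le Cw$. Hence $\hat{\boldsymbol c}(\boldsymbol x_t)\in\mathcal K$ and $\|\boldsymbol x_t-\boldsymbol z_t\|\le Cw$, and (F1) gives $\boldsymbol x_t\in S(Cw)$. Finally, part (a) gives $w_t\ge w-C\tau w\ge w/2$. ■

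Let $\mathcal T$ be the set of Phase II steps $t$ for which $E_{t-1}$ holds. Because the confidence sets are nested, $\mathcal T$ is an initial segment of that phase. Let $s_t$ be the GP standard deviation at $\boldsymbol x_t$ given all earlier Phase II queries, with regularizer $\lambda=n\eta(n)^2$. From (3) and $\sigma^2/n\le1$,

$$\lambda\ge\sigma^2,\qquad\lambda\ge n^{-2\nu/q},\qquad\lambda\ge\sigma^2(n/\lambda)^{1-2a}.\tag{A.3}$$

The last inequality is equivalent to $\eta(n)^{4(1-a)}\ge\sigma^2/n$, which holds because $4(1-a)(1-b)=1$.

**Lemma 5.** On every sample path, the $i$th largest element of $(w_t)_{t\in\mathcal T}$ is $\lesssim\varepsilon(i)$. The $i$th largest element of $(s_t)_{t\in\mathcal T}$ is $\lesssim i^{-\nu/q}+(\lambda/i)^a$.

**Proof:** Let $\delta\in[2^{-J},1]$ be dyadic. By Lemma 4(c), queries with $w_t\le\Lambda(2\delta)^\nu$ lie in $S(C\Lambda\delta^\nu)$. By Lemma 3 and $\nu>1$, they are covered by $\lesssim\delta^{-q}$ cubes of side $\delta$.

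Apply (A.2) in these cubes to count the steps with $\Lambda\delta^\nu<w_t\le\Lambda(2\delta)^\nu$. Summing over this scale and all coarser ones gives, for some $1\le\Gamma\lesssim1$,

$$\#\{t\in\mathcal T:w_t>\Lambda\delta^\nu\}\le\Gamma\delta^{-q}(1+\sigma^2\delta^{-2\nu}).\tag{A.4}$$

Put $\delta_*=\max\{(4\Gamma/i)^{1/q},(4\Gamma\sigma^2/i)^{1/(2\nu+q)}\}$, which is at least $1/T$. If $\delta_*\le1$, choose a dyadic $\delta\in[\delta_*,2\delta_*)$. The right side of (A.4) is then at most $i/2$, so the $i$th largest width is at most $\Lambda(2\delta_*)^\nu\lesssim\varepsilon(i)$. If $\delta_*>1$, the same bound follows from $w_t\le\Lambda$.

Next, count the steps with $s_t>\delta^\nu$. Those with $w_t>\Lambda\delta^\nu$ are counted by (A.4). The others lie in $\lesssim\delta^{-q}$ cubes, and Lemma 1 applies to the subsequence in each cube. Since $\lambda\ge\sigma^2$, the total is $\lesssim\delta^{-q}(1+\lambda\delta^{-2\nu})$. Repeating the previous paragraph with $\lambda$ in place of $\sigma^2$ proves the second claim. ■

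### A.2 Complete proof of Theorem 1

Each query contributes at most $C$ to $G_T$ and $V_T$. Hence Phase I, and any event of probability $O(1/T)$, contribute $\lesssim1$ in expectation.

*Objective regret in Phase II.* Lemmas 4(c) and 5 give

$$\sum_{t\in\mathcal T}(f(\boldsymbol x_t)-f^\star)^+\lesssim\sum_{i=1}^n\varepsilon(i)\lesssim1+n\varepsilon(n).$$

When all $E_t$ hold, Phase II has at least $n/2$ steps. Its smallest width $w_{\min}$ then satisfies $w_{\min}\lesssim\varepsilon(n)$ and $w_{\min}\le1/L$. Since $\boldsymbol x^r\in S(Cw_{\min})$, this proves the claim about the recommendation.

*Violation in Phase II.* Fix a constraint $v$. Let $\hat v_t$ and $A_t$ denote the model and the operator after step $t$. Put

$$e_t=\hat v_{t-1}(\boldsymbol x_t)-v(\boldsymbol x_t),\qquad\ell_t=\langle k_t,A_{t-1}^{-1}k_t\rangle_{\mathcal H}=s_t^2/\lambda .$$

For $t\in\mathcal T$, the predicted constraint vector at $\boldsymbol x_t$ lies in $\mathcal K$. The violation is thus at most the sum of $|e_t|$ over the constraints, and it suffices to bound $\mathbb E\sum_{\mathcal T}|e_t|$.

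Since $\langle k_t,A_t^{-1}k_t\rangle_{\mathcal H}=\ell_t/(1+\ell_t)$, expanding the update gives

$$\|\tilde v_t-v\|_{A_t}^2=\|\hat v_{t-1}-v\|_{A_{t-1}}^2+\frac{-e_t^2+2e_t\xi_{v,t}+\ell_t\xi_{v,t}^2}{1+\ell_t}.$$

At every step of $\mathcal T$ except possibly the last, we have $v\in\mathcal C_{v,t}$, so the projection does not increase the distance to $v$. We can therefore telescope, starting from a value of at most $4\lambda B^2$. The quantities $e_t$, $\ell_t$ and $\mathbf 1\{t\in\mathcal T\}$ are determined before $\xi_{v,t}$ is drawn. Hence

$$\mathbb E\sum_{t\in\mathcal T}\frac{e_t^2}{1+\ell_t}\le4\lambda B^2+\sigma^2\,\mathbb E\sum_{t\in\mathcal T}\min\{1,\ell_t\}.\tag{A.5}$$

By Lemma 5 and the inequality $\min\{1,x\}\le x^{1-2a}$,

$$\sum_{t\in\mathcal T}\min\{1,\ell_t\}\lesssim\sum_{i=1}^n\Big[\min\{1,i^{-2\nu/q}/\lambda\}+\lambda^{2a-1}i^{-2a}\Big]\le2\sum_{i=1}^n\lambda^{2a-1}i^{-2a}\le C(n/\lambda)^{1-2a}.$$

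By (A.3), the right side of (A.5) is therefore $\lesssim\lambda$. Lemma 5 also gives

$$\sum_{t\in\mathcal T}s_t^2\lesssim1+n^{1-2\nu/q}+n(\lambda/n)^{2a}\le1+2n\lambda,$$

where the last step uses $\lambda\ge n^{-2\nu/q}$ for both terms. Thus $\sum_{\mathcal T}(1+\ell_t)\lesssim n+1/\lambda$. The Cauchy–Schwarz inequality now yields

$$\mathbb E\sum_{t\in\mathcal T}|e_t|\lesssim\sqrt{\lambda(n+1/\lambda)}\le1+n\eta(n).$$

*Phase III.* Work on the event that all $E_t$ hold. Put $\boldsymbol\zeta_i=\bar{\boldsymbol y}_i-\boldsymbol c(\bar{\boldsymbol x}_i)$ and $D_i=D(\boldsymbol c(\bar{\boldsymbol x}_i))$. Except with probability $1/T$, all completed batches satisfy

$$\|\boldsymbol\zeta_i\|_1\le2^{-i/2}Z,\qquad Z=C\sigma\sqrt{L/N_0}\le CL^{-1/2}\min\{1,\varepsilon(n)\}.$$

The shifted model used to compute $\bar{\boldsymbol x}_{i+1}$ differs from $\boldsymbol c$ by $\boldsymbol\zeta_i$ at $\bar{\boldsymbol x}_i$. Its Jacobian differs from that of $\boldsymbol c$ by at most $C\tau$ everywhere. For large $T$, Lemma 2 therefore applies as long as $\bar{\boldsymbol x}_i\in S(r_0)$, and it gives

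$$\|\bar{\boldsymbol x}_{i+1}-\bar{\boldsymbol x}_i\|\le\kappa_1(D_i+\|\boldsymbol\zeta_i\|_1),$$

$$D_{i+1}\le C\tau\|\bar{\boldsymbol x}_{i+1}-\bar{\boldsymbol x}_i\|+\|\boldsymbol\zeta_i\|_1\le\tfrac14D_i+2\|\boldsymbol\zeta_i\|_1 .$$

It follows that $D_i\le4^{-i}D_0+C2^{-i/2}Z$, and the total distance traveled is at most $C(D_0+Z)$. By induction, all iterates remain in $S(C(w_{\min}+Z))\subset S(r_0)$. Phase III thus contributes $\lesssim T\varepsilon(n)$ to $G_T$.

There are at most $CL$ batches, so the violation in this phase is at most

$$\sum_i\min\{N_i,T\}D_i\le2N_0D_0+C\sigma\sqrt L\sum_i\frac{\min\{N_i,T\}}{\sqrt{N_i}}\lesssim\varepsilon(n)+\frac{\sigma^2}{\varepsilon(n)}+\sigma\sqrt T .$$

Since $\sigma/\sqrt n\le\varepsilon(n)\le2$, this is $\lesssim1+\sigma\sqrt T$. Adding the three phases proves (6). ■

## Appendix B. PROOF OF THEOREM 2

The construction has two scales. Narrow wells in the objective force the algorithm to sample the whole feasible set. Wider bumps in one equality keep the position of that set uncertain throughout this sampling.

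### B.1 Construction of the hard problems

Let $A_0>0$ be small enough that the constant $A_0$ and the functions $A_0(x^{(i)}-\frac12)$ have $\mathcal H$-norm at most $B/2$. We use the constraints

$$h_1=A_0(x^{(q+1)}-\tfrac12)-\phi,\qquad h_i=A_0(x^{(q+i)}-\tfrac12)\ \ (2\le i\le p),\qquad g_j=-A_0 .$$

All choices of $f$ and $\phi$ below have $\mathcal H$-norm at most $CA_1$, where $A_1>0$ is a sufficiently small constant. By (F1), we may thus assume that Assumption 2 holds and that $\|\phi\|_\infty+\sqrt d\,\|\nabla\phi\|_\infty\le A_0/4$.

These problems satisfy Assumption 3 at every $\boldsymbol x\in\Omega$, with $\kappa_0=4/A_0$. To see this, let $\|\boldsymbol y\|_1\le A_0/4$. The perturbed inequalities hold automatically. For $i\ge2$, set $x'^{(q+i)}=\frac12-y_i/A_0$. The first linearized equality changes sign as $x'^{(q+1)}$ runs from $0$ to $1$, so it can be solved as well. The same sign change shows that the problems are feasible.

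Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that is supported in $(-\frac12,\frac12)^d$ and equals one on $[-\frac14,\frac14]^d$. A *bump of width* $\delta$ is a translate of $\psi(\cdot/\delta)$, and its *plateau* is the central cube of side $\delta/2$. All bumps are centered on the slice $[0,1]^q\times\{\frac12\}^p$. For real $n\ge1$, set

$$\Delta=\big\lceil n^{\frac1{2\nu+2q}}\big\rceil^{-1},\qquad r=\big\lceil\Delta n^{\frac1{2\nu+q}}\big\rceil,\qquad\delta=\frac\Delta{2r},$$

$$\bar\varepsilon=A_1n^{-a},\qquad\bar\eta=A_1n^{b-1},\qquad M=\lceil n^{2a}\rceil,\qquad H=r^qM .$$

Up to constant factors, $\Delta$ equals $n^{-1/(2\nu+2q)}$ and $\delta$ equals $n^{-1/(2\nu+q)}$. Since $2b-1=q/(2\nu+2q)$, we have

$$n\le H\Delta^{-q}\le Cn,\qquad(M-1)\bar\varepsilon^2\le A_1^2,\qquad H\bar\eta^2\le CA_1^2.\tag{B.1}$$

Place $\Delta^{-q}$ disjoint bumps $\psi_j$ of width $\Delta$ on a regular grid. Inside each plateau, place $r^q$ disjoint bumps $\chi_i$ of width $\delta$. For a sign vector $\boldsymbol\omega$, take

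$$\phi=\bar\eta\sum_j\omega_j\psi_j,\qquad f=0\quad\text{or}\quad f=-\bar\varepsilon\chi_i .$$

By (F3), these functions have norm at most $CA_1$. Denote the laws of the experiment by $\mathbb P_{0,\boldsymbol\omega}$ and $\mathbb P_{i,\boldsymbol\omega}$, respectively.

For small $A_1$, we have $\bar\eta\le\bar\varepsilon\le CA_1\delta^\nu\le A_0\delta/4$. If $\chi_i$ lies in the plateau of $\psi_j$, move its center by $\omega_j\bar\eta/A_0$ in coordinate $q+1$. The resulting point is feasible and lies in the plateau of $\chi_i$. Hence $f^\star=\min_\Omega f$, and all of these problems belong to $\mathcal P_0$.

### B.2 Complete proof of Theorem 2

Steps 1–4 assume $\sigma>0$. They use two standard facts. For adaptive Gaussian observations, the Kullback–Leibler (KL) divergence equals the expected sum of squared mean differences divided by $2\sigma^2$. By Pinsker's inequality, divergence at most $1/8$ implies total variation distance at most $1/4$.

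*Step 1: Small regret forces exploration.* Suppose that

$$n^{2a}\le T/2\qquad\text{and}\qquad\bar G\le\bar\varepsilon T/8.\tag{B.2}$$

Let $N_i$ count the queries in the support of $\chi_i$. Under $\mathbb P_{i,\boldsymbol\omega}$, the event $N_i<M$ implies $G_T\ge\bar\varepsilon T/2$. Its probability is therefore at most $1/4$.

Stop the experiment when the $M$th query in this support has been chosen, before its response is seen. The stopped experiment determines whether $N_i<M$. By (B.1), its laws under $\mathbb P_{0,\boldsymbol\omega}$ and $\mathbb P_{i,\boldsymbol\omega}$ have divergence at most $A_1^2/(2\sigma^2)\le1/8$. Consequently,

$$\mathbb P_{0,\boldsymbol\omega}\{N_i\ge M\}\ge\tfrac12\qquad\text{for all }i\text{ and }\boldsymbol\omega.\tag{B.3}$$

Summing $\mathbb E\{N_i\}$ over $i$ gives $T\ge H\Delta^{-q}/2\ge n/2$. For $n=3T$, this conclusion is false, while the first condition in (B.2) holds for large $T$. The second condition must then fail, so

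$$\bar G>A_1T(3T)^{-a}/8.\tag{B.4}$$

*Step 2: Exploration forces violation.* Assume (B.2). Let $f=0$, and draw $\boldsymbol\omega$ uniformly. Fix $j$ and all signs other than $\omega_j$, and write $\mathbb E_\pm$ for expectation under $\omega_j=\pm1$. Define

$$\pi_t=\min\Big\{\psi_j(\boldsymbol x_t),\ \Big(H-\sum_{s<t}\psi_j(\boldsymbol x_s)\Big)^+\Big\},$$

$$Y_+=\sum_t\pi_t\mathbf 1\{x_t^{(q+1)}\le\tfrac12\},\qquad Y_-=\sum_t\pi_t\mathbf 1\{x_t^{(q+1)}>\tfrac12\}.$$

If $\omega_j=\pm1$, each query that contributes to $Y_\pm$ has $|h_1(\boldsymbol x_t)|\ge\bar\eta\psi_j(\boldsymbol x_t)$. The violation within the support of $\psi_j$ is thus at least $\bar\eta Y_\pm$. Moreover,

$$Y_++Y_-=\min\Big\{H,\sum_t\psi_j(\boldsymbol x_t)\Big\}\ge\sum_i\min\{M,N_i\},$$

where the last sum is over the $r^q$ narrow bumps in the plateau of $\psi_j$. By (B.3), $\mathbb E_+\{Y_++Y_-\}\ge H/2$.

Now stop at the first query for which $\sum_{s\le t}\psi_j(\boldsymbol x_s)\ge H$, again before its response is seen. This experiment determines $Y_\pm\in[0,H]$. Since $\psi_j^2\le\psi_j$, its laws under the two signs have divergence at most $2\bar\eta^2H/\sigma^2$. By (B.1), this is at most $1/8$ for small $A_1$. Hence

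$$\mathbb E_+\{Y_+\}+\mathbb E_-\{Y_-\}\ge\mathbb E_+\{Y_++Y_-\}-H/4\ge H/4 .$$

Averaging over the signs and summing over the disjoint supports gives

$$\bar V\ge\bar\eta H\Delta^{-q}/8\ge A_1n^b/8.\tag{B.5}$$

*Step 3: Proof of (i).* Repeat the two-sign comparison of Step 2 with $f=0$ and the constant perturbation $\phi=\pm A_1/\sqrt T$. This corresponds to $\psi_j\equiv1$ and $H=T$. Now $Y_++Y_-=T$ for every algorithm, and the divergence is at most $2A_1^2/\sigma^2\le1/8$. Therefore $\bar V\ge3A_1\sqrt T/8$.

Next, set $n=(A_1T/(8\bar G))^{1/a}$. By (B.4), $n<3T$. If $n\ge1$, then (B.2) holds, and (B.5) gives $\bar V\ge(T/\bar G)^{b/a}/C$. If $n<1$, then $(T/\bar G)^{b/a}\le C$, and the same inequality follows from the $\sqrt T$ bound. Together with (B.4), this proves (7).

*Step 4: Proof of (iii) with noise.* Take $n=16T$ and fix $\boldsymbol\omega$. The number $I=(r/\Delta)^q$ of narrow bumps satisfies $IM\ge16T$, and $I\ge16$ for large $T$. Let $U_i$ be the event that $N_i<M$ and $\chi_i(\boldsymbol x^r)=0$.

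At most $T/M+1\le I/8$ of these events can fail. Hence $\mathbb P_{0,\boldsymbol\omega}\{U_i\}\ge7/8$ for some $i$. The stopped comparison of Step 1 gives $\mathbb P_{i,\boldsymbol\omega}\{U_i\}\ge5/8$. On this event, the recommendation has error $\bar\varepsilon\ge\varepsilon(T)/C$.

*Step 5: The noise-free case.* Take $\phi=0$ and a grid of at least $4T$ disjoint bumps $\chi_i$ of width $\delta=1/\lceil(4T)^{1/q}\rceil$ on the slice. Under $f=0$, some bump is missed by all queries and by the recommendation with probability at least $1/2$. The algorithm behaves identically on this event when $f=-A_1\delta^\nu\chi_i$. Thus $\bar G\ge A_1\delta^\nu T/2$, and the expected error of the recommendation is at least $A_1\delta^\nu/2$.

Finally, take $f=0$ and $\phi=\pm A_1$. The first query has violation at least $A_1$ on average over the two signs, so $\bar V\ge A_1$. This completes the proofs of (ii) and (iii). ■
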